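# Sparse Coding over Fixed Separable Dictionaries: A Complexity Classification and Its Image Denoising Application

Claude

*Autonomous unpublished manuscript*

**Abstract:** Support pursuit and hard thresholding methods are often run on a fixed separable dictionary, such as the overcomplete discrete cosine transform (DCT). The classical NP-hardness of sparse coding does not cover this setting, because its proofs construct the dictionary. We ask which fixed separable dictionaries admit efficient sparse coding. We first show that *every* product of two redundant factors with polynomially large spark is NP-hard, even when the error may exceed the optimum by an exponential factor. We then remove the spark assumption. A tensor power can be coded to this accuracy in polynomial time if its factor splits into independent blocks of bounded rank, and it cannot if one block has polynomially large rank, unless NP ⊆ P/poly. This classification needs no further hypothesis for three or more factors, and uses the Unique Games Conjecture for two. Finally, we prove that coding in the overcomplete DCT remains NP-hard for black-and-white images and small sparsity levels.

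**Keywords:** sparse representation; separable dictionary; overcomplete DCT; hardness of approximation; matroids

## 1. Introduction

Sparse representation describes a signal by a few columns, or atoms, of a dictionary. In applications such as image denoising, the main computational step is

$$E_s(y)=\min_x\|y-Dx\|_2,\quad\text{s.t. }\|x\|_0\le s.\tag{1}$$

Shang et al. [1] proposed stochastic recursive gradient support pursuit (SRGSP) for this problem. To compare solvers on denoising, they keep $D$ fixed as the overcomplete DCT. This dictionary is separable: $D=\Phi\otimes\Phi$, with one factor for each image axis.

Their convergence theorem requires a restricted Hessian ratio below $\sqrt2$, which the DCT family violates (Section 5). The general NP-hardness of (1) does not apply either, since only the image varies. A specialized solver could therefore conceivably replace all the methods they compare. This raises our question: *for which fixed separable dictionaries can Problem (1) be solved efficiently?*

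### 1.1. Hardness Results for Sparse Coding

Natarajan [2] proved that (1) is NP-hard, and strong inapproximability results followed [3–5]. These reductions encode the hard instance in the dictionary. Hardness is also known for certain fixed matrices built for that purpose [6,7].

The closest result we know is due to Roth and Viswanathan [8], who proved that decoding the Gale–Berlekamp code is NP-hard. This is the binary analogue of (1) when each factor is one minimal dependent set. Our use of row and column shifts comes from that setting. Our intermediate problem, spanning given vectors with few atoms, was studied for regular matroids by Fomin et al. [9]. The new difficulty is that the dictionary is prescribed, so unwanted atoms cannot be removed.

On the algorithmic side, Fourier structure permits exact recovery below a sparsity threshold [10], and robust approximation with additional terms [11,12]. To our knowledge, no earlier work classifies fixed separable dictionaries.

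### 1.2. Our Contributions

The results of this paper are the following.

1. Every product of two redundant factors with polynomially large spark is NP-hard to code within any factor $2^{\mathrm{poly}(n)}$ (Theorem 1). One redundant atom per factor suffices.
2. For tensor powers of an arbitrary factor, bounded block rank gives an efficient coder, while polynomial block rank rules one out (Theorem 2). For two factors, the latter statement assumes the Unique Games Conjecture (UGC).
3. For the overcomplete DCT, hardness persists for $n\times n$ images with pixels $\pm1$ and $s\le n^\gamma$ (Theorem 3).

Section 2 gives the setting, and Section 3 describes the reduction. Section 4 contains the classification, Section 5 treats the DCT, and Section 6 concludes. All proofs are in the appendices.

## 2. Related Work

### 2.1. Notation

Atoms are nonzero. A *circuit* is a minimal linearly dependent set of atoms, and the *spark* is the least size of a circuit. Two distinct atoms belong to the same *block* if some circuit contains both. The blocks are the connected components of the associated matroid, and their spans form a direct sum. The *block rank* is the largest dimension of these spans.

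For a linear system $Ax=c$, let $\nu$ be the least number of equations violated by a real assignment. Deleting a variable also removes every equation containing it.

### 2.2. Fixed Separable Dictionaries

A *family* $\Phi$ consists of one real $n\times N$ dictionary for each $n$, computable exactly in time $\mathrm{poly}(n)$. Its entries lie in $\mathbb Q(\zeta)$, where $\zeta$ is a root of unity of order $\mathrm{poly}(n)$. This covers rational dictionaries and the DCT. The atoms of $\Phi\otimes\Psi$ are the products $\phi_a\otimes\psi_b$. Rescaling atoms does not change (1).

**Definition 1 (Coarse Coder).** *A coarse coder receives an integer vector $y$ and a number $s$. It returns a set $S$ of at most $s$ atoms with*
$$\operatorname{dist}(y,\operatorname{span}S)\le 2^{p(n)}E_s(y),$$
*where $p$ is a fixed polynomial.*

### 2.3. Tools from Complexity and Matroid Theory

We use the NP-hardness of Max-Cut, Exact Cover and Independent Set [13], and four further results.

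- **(F1)** For every constant $C>1$, it is NP-hard to distinguish set systems having an exact cover by $k$ sets from those having no cover by at most $Ck$ sets (Bellare, Goldwasser, Lund and Russell; see [3]).
- **(F2)** Assume the UGC and fix $\varepsilon\in(0,1/2)$. Given $M$ equations $x_i-x_j=c_{ij}$ with integer constants, it is NP-hard to distinguish $\nu\le\varepsilon M$ from $\nu\ge M/2$ [14]. Real and integer assignments are equivalent here, by taking floors.
- **(F3)** If $C$ is a largest circuit of a connected matroid $\mathcal M$, then every circuit of $\mathcal M/C$ is smaller than $C$ (Seymour; see [15]).
- **(F4)** A connected matroid with at least two elements, largest circuit size $\ell$ and largest cocircuit size $\ell^*$ has at most $\ell\ell^*/2$ elements [16].

## 3. Our Circuit Embedding Method

The first step turns a spanning problem into a single signal. Given a set $B$ of atoms and target vectors $g_1,\dots,g_h$, let $\tau$ be the least number of atoms that, together with $B$, span all the targets.

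**Lemma 1.** *Let $D$ be a product of a fixed number of families, with ambient dimension $d$. Let the targets lie in its span, with entries in $\mathbb Q(\zeta)$ and total description length $\mathrm{poly}(n)$. For every polynomial $p$, one can compute in polynomial time an integer vector $y$ such that*
$$E_s(y)\le\sqrt d\ \text{ if } s\ge\dim\operatorname{span}B+\tau,\qquad E_s(y)>2^{p(n)}\sqrt d\ \text{ otherwise.}$$

A coarse coder therefore decides whether $\tau\le k$. If it may use $R-1$ extra atoms, it still distinguishes $\tau\le k$ from $\tau\ge k+R$.

The second step makes $\tau$ count violated equations. One factor supplies the coefficients of the equations. A circuit of the other factor forces each variable to take the same value in all equations.

**Definition 2 (Realization).** *Let $(\psi_j)_{j\in J}$ be independent atoms of $\Psi$. A matrix $A$ with columns indexed by $J$ is realized on $J$ if, for each row $i$, there are a set $H_i$ of atoms and an atom $\chi_i\notin\operatorname{span}H_i$ such that*
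$$\psi_j\equiv A_{ij}\chi_i\pmod{\operatorname{span}H_i}\qquad(j\in J).$$

**Algorithm 1: Circuit Embedding**

**Input:** A circuit $P$ of $\Phi$, a system $Ax=c$ with equations indexed by $I\subsetneq P$, a realization of $A$ in $\Psi$, and a budget $k$.

1. Rescale the circuit so that $\sum_{a\in P}\phi_a=0$.
2. Set $B=\{\phi_i\otimes\psi:i\in I,\ \psi\in H_i\}\cup\{\phi_a\otimes\psi_j:a\in P\setminus I,\ j\in J\}$.
3. Set $g=\sum_{i\in I}c_i\,\phi_i\otimes\chi_i$.
4. Compute $y$ from $B$ and $g$ by Lemma 1.

**Output:** The signal $y$ and the sparsity level $s=\dim\operatorname{span}B+k$.

## 4. Complexity Analysis

### 4.1. Hardness for Factors of Large Spark

Write $V_I=\operatorname{span}\{\phi_i:i\in I\}$ for independent atoms indexed by $I$. A subspace $U$ *touches* $i\in I$ if some vector of $U\cap V_I$ has a nonzero coefficient on $\phi_i$. The same term applies to $J$.

**Lemma 2.** *Algorithm 1 satisfies $\tau\le\nu$. Conversely, let $I_0\subseteq I$ and $J_0\subseteq J$, and suppose that for some subspaces $U,U'$,*
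$$g\in\operatorname{span}B+\sum_{i\in I_0}\phi_i\otimes\operatorname{span}\Psi+\sum_{j\in J_0}\operatorname{span}\Phi\otimes\psi_j+U\otimes U'.$$
*Let $I_1\subseteq I$ and $J_1\subseteq J$ be the indices touched by $U$ and $U'$. Then deleting the equations $I_0\cup I_1$ and the variables $J_0\cup J_1$ leaves a consistent system.*

When the spark is large, a few atoms outside $I$ or $J$ touch nothing. This gives our first theorem.

**Theorem 1.** *Let $0<\alpha'<\alpha$. Suppose that, for all large $n$, each of $\Phi$ and $\Psi$ is linearly dependent and has spark greater than $n^\alpha$. Unless P = NP, $\Phi\otimes\Psi$ has no polynomial-time coarse coder, even one allowed to return $s+n^{\alpha'}$ atoms.*

The theorem covers all redundant full-spark factors, and all redundant factors with coherence $n^{-\Omega(1)}$. It applies even when each factor alone is easy to code, as happens when $N=n+1$ and the spark is full.

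### 4.2. Classification of Arbitrary Factors

Without a spark assumption, unwanted atoms can make the representation cheaper. A suitable placement of the equations limits this saving to a constant factor.

**Lemma 3.** *Fix an integer $a\ge1$, let $C=2a+2$, and let $h$ be large. In a dictionary with at most $h^a$ atoms, any $h$ independent atoms contain a subset $I$ with $|I|\ge\sqrt h/2$ such that, for every $k$, the span of any $k$ atoms touches at most $Ck$ members of $I$. Subsets of $I$ inherit the last property.*

A large block need not contain a long circuit. In that case, it has a quotient in which all atoms can be described explicitly.

**Lemma 4.** *Suppose a block of $\Phi$ has rank $r\ge\ell$ and all its circuits have at most $\ell$ atoms. Then there is a set $B$ of atoms such that $\operatorname{span}\Phi/\operatorname{span}B$ has a basis $z,a_1,\dots,a_b$, with $b\ge r/\ell^3$, and:*

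- *every atom becomes a multiple of $z$, or a nonzero multiple of some $a_i+\theta z$ with $\theta\in\{0\}\cup[1,\infty)$;*
- *for each $i$, both $\theta=0$ and $\theta=1$ occur.*

**Theorem 2.** *Let $\Phi$ be any family, let $r(n)$ be its block rank, and let $D=\Phi^{\otimes q}$ for a fixed $q\ge2$.*

*(a) $D$ has a coarse coder with running time $N^{O(r^q)}$ times a polynomial in the input length.*

*(b) Suppose $q\ge3$ and $r(n)\ge n^\alpha$ for some $\alpha>0$ and all large $n$. Then $D$ has no polynomial-time coarse coder unless NP ⊆ P/poly.*

*(c) Under the UGC, statement (b) also holds for $q=2$.*

Coding an image in disjoint patches of bounded size is an instance of (a). Parts (b) and (c) show that a decomposition into small blocks is necessary. For example, the pixels $e_t$ together with the differences $e_t-e_{t+1}$ form one block of rank $n$. Their tensor powers fall under (b) and (c), although the spark is only three.

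## 5. Application to Image Denoising

Let $\xi_k(t)=\cos(\pi kt/2n)$ for $0\le t<n$ and $0\le k<2n$. Set $\phi_0=\xi_0$, and obtain $\phi_k$ for $k>0$ by subtracting the mean from $\xi_k$. Then $\Phi\otimes\Phi$ is the standard overcomplete DCT. For $n=8$, it has the size $64\times256$ used in [1].

Any $n$ of the $\xi_k$ form a Chebyshev–Vandermonde matrix with distinct nodes. Hence any $n-1$ of the $\phi_k$ are independent, and Theorem 1 applies with every $\alpha'<1$.

By Equation (A2) below, neighboring mid-frequency atoms have correlation $2/\pi+O(1/n)$. The restricted Hessian ratio thus exceeds $4$ for large $n$, already on two-sparse vectors.

The images in Theorem 1 have polynomially many bits per pixel. For the DCT, one bit is enough if we ask for a smaller approximation gap.

**Theorem 3.** *Fix $\gamma\in(0,1)$. Given $Y\in\{-1,1\}^{n\times n}$ and $s\le n^\gamma$, with $n$ a power of two, it is NP-hard to approximate $E_s(Y)$ in the overcomplete DCT within a factor $1+n^{-\gamma}$.*

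Consequently, unless P = NP, no choice of sub-solver makes SRGSP an exact polynomial-time coder for this dictionary as the patch size grows.

## 6. Conclusions and Future Work

We showed that the complexity of coarse coding in a fixed tensor power is governed by the block rank of its factor. We also showed that the overcomplete DCT is hard even on binary images.

These are worst-case results, and three cases remain open. The first is Theorem 2(c) without the UGC. The second is hardness for block ranks that are unbounded but smaller than every power of $n$. The third is hardness when the coder may enlarge $s$ by a constant factor.

## Appendix A. The Circuit Embedding

### Proof of Lemma 1

List the atoms of $B$ and the targets as $w_1,\dots,w_m$, and let $W$ be their span. The least number of atoms whose span contains $W$ is $\dim\operatorname{span}B+\tau$. Indeed, this many suffice. Conversely, if $\operatorname{span}S\supseteq W$, then a basis of $\operatorname{span}B$ extends to a basis of $\operatorname{span}S$ using at most $|S|-\dim\operatorname{span}B$ atoms.

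Clear denominators in all vectors. Every nonzero Gram determinant formed from atoms and the $w_l$ is an algebraic integer of degree $\mathrm{poly}(n)$, whose conjugates have modulus at most $2^{\mathrm{poly}(n)}$. The product of its conjugates is a nonzero integer, so its modulus is at least $2^{-\mathrm{poly}(n)}$.

Squared distances are ratios of such determinants. Hence there is a computable $\Lambda=2^{\mathrm{poly}(n)}$ such that every $\operatorname{dist}(w_l,\operatorname{span}S)$ is zero or lies in $[1/\Lambda,\Lambda]$.

For an integer $M\ge4\Lambda^2$, obtain $y$ by rounding $\sum_lM^lw_l$ to integers, with error at most one per entry. If $\operatorname{span}S\supseteq W$, then $\operatorname{dist}(y,\operatorname{span}S)\le\sqrt d$. Otherwise, the largest $l$ with $w_l\notin\operatorname{span}S$ gives
$$\operatorname{dist}(y,\operatorname{span}S)\ge M^l/\Lambda-2M^{l-1}\Lambda-\sqrt d\ge M/(2\Lambda)-\sqrt d.$$
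A suitable $M=2^{\mathrm{poly}(n)}$ completes the proof. ∎

### Proof of Lemma 2

The circuit relation gives $\sum_{i\in I}\phi_i\otimes\psi_j\in\operatorname{span}B$ for each $j\in J$. Also $\phi_i\otimes\psi_j\equiv A_{ij}\phi_i\otimes\chi_i$ modulo $\operatorname{span}B$. Thus, for every $x$,
$$g\equiv\sum_{i\in I}(c-Ax)_i\,\phi_i\otimes\chi_i\pmod{\operatorname{span}B},$$
which proves $\tau\le\nu$.

For the converse, the hypothesis provides vectors $w_i,u_j$ with
$$\sum_{i\in I}\phi_i\otimes w_i-\sum_{j\in J}u_j\otimes\psi_j\in U\otimes U'.\tag{A1}$$
Here $w_i\in c_i\chi_i+\operatorname{span}H_i$ for $i\notin I_0$, and $u_j\in V_{P\setminus I}$ for $j\notin J_0$.

Let $i\notin I_0\cup I_1$. The $i$-th coordinate functional on $V_I$ vanishes on $U\cap V_I$, so it extends to a functional $\lambda_i$ vanishing on $U$. Applying $\lambda_i$ to the first factor of (A1) gives $w_i=\sum_j\lambda_i(u_j)\psi_j$. Reducing modulo $\operatorname{span}H_i$ yields
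$$c_i=\sum_jA_{ij}\lambda_i(u_j).$$

Let $j\notin J_0\cup J_1$. The same argument on the second factor gives $u_j\in V_I$. Since $P$ is a circuit, $V_I\cap V_{P\setminus I}$ is spanned by $\sum_{i\in I}\phi_i$. Hence $u_j=x_j\sum_{i\in I}\phi_i$ for a scalar $x_j$, and $\lambda_i(u_j)=x_j$ for every remaining $i$. These $x_j$ satisfy all remaining equations. ∎

### Difference Systems

Consider a system of equations $x_j-x_{j'}=c$. To *split* it, give each occurrence of a variable its own copy, and add an equality between every two copies of the same variable. This does not increase $\nu$. We need two further properties.

**(S1)** *If a total of $k$ deletions of equations and variables makes the split system consistent, then the original system has $\nu\le k$.*

Charge a deleted original equation to itself. Charge a deleted copy to the equation in which it occurs, and a deleted equality to the equation of one of its two copies. All uncharged equations survive, together with their copies and the equalities among those copies. Thus one assignment satisfies all uncharged equations.

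**(S2)** *A split system is realized on any proper subset $J$ of a circuit $P'$ that indexes its variables.*

Rescale so that $\sum_{b\in P'}\psi_b=0$. For the equation $x_j-x_{j'}=c$, take $H=\{\psi_b:b\in P'\setminus\{j,j'\}\}$ and $\chi=\psi_j$.

### Proof of Theorem 1

Take a Max-Cut instance with $e$ edges and threshold $t\le e$. For each edge $uv$, write $x_u-x_v=1$ and $x_v-x_u=1$. At most one of these holds, and only if $\lfloor x_u\rfloor$ and $\lfloor x_v\rfloor$ have different parity. A $0/1$ assignment satisfies one equation per cut edge. Hence $\nu=2e-\text{maxcut}$.

Take $R=\lfloor n^{\alpha'}\rfloor+1$ disjoint copies of this system, and put $k=R(2e-t)$. A yes-instance has $\nu\le k$, and a no-instance has $\nu\ge k+R$. Split the system. Choose $n=\mathrm{poly}(e)$ so that $k+R$, the number of equations and the number of variables are each at most $n^\alpha/2$.

Find a circuit in each factor by linear algebra. Both have more than $n^\alpha$ atoms, so Algorithm 1 applies by (S2). A yes-instance gives $\tau\le k$.

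Suppose $\tau<k+R$, and take $\tau$ atoms $\phi_a\otimes\psi_b$ that span $g$ together with $B$. For each of them, put $a$ in $I_0$ if $a\in I$. Otherwise, put $b$ in $J_0$ if $b\in J$. Let $U$ and $U'$ be spanned by the left and right factors of the remaining atoms.

The spark bound gives $I_1=J_1=\emptyset$. By Lemma 2 and (S1), $\nu\le|I_0|+|J_0|\le\tau<k+R$. A no-instance therefore has $\tau\ge k+R$, and Lemma 1 finishes the proof. ∎

## Appendix B. The Classification

### Proof of Lemma 3

Accept each of the $h$ atoms into $I$ independently with probability $h^{-1/2}$. Fix the span $U$ of $k$ atoms, and intersect it with the span of the $h$ given atoms. Reveal the choices one at a time, keeping the subspace of vectors whose coordinates vanish on all atoms rejected so far.

Call a step *live* if its coordinate is not identically zero on the current subspace. A rejected live step lowers the dimension, so there are at most $k$ of them. Every touched index is an accepted live step. Thus $Ck$ touched indices require at least $Ck$ acceptances among the first $(C+1)k$ live steps. This has probability at most $2^{(C+1)k}h^{-Ck/2}$.

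There are at most $h^{ak}$ choices of $U$, so the total failure probability is at most $\sum_{k\ge1}(2^{C+1}/h)^k=o(1)$. Also $|I|\ge\sqrt h/2$ with probability $1-o(1)$. Finally, shrinking $I$ only shrinks $U\cap V_I$. ∎

### Proof of Lemma 4

Put all other blocks into $B$, and let $\mathcal M$ be the matroid of the given block.

**Step 1: A connected flat whose contraction has many components.** Let $F_1$ be the closure of a largest circuit. Suppose $F_h$ is a proper connected flat. The contraction $\mathcal M/F_h$ has no loops or coloops. In each of its components $K$, choose a largest circuit $C_K$. Choose also a circuit $C'_K$ of $\mathcal M$ meeting both $C_K$ and $F_h$. Let $F_{h+1}$ be the closure of $F_h$ and all these sets.

The flat $F_{h+1}$ is connected. Indeed, $C'_K$ meets $F_h$, and $C_K$ extends by elements of $F_h$ to a circuit of $\mathcal M$ that meets $C'_K$. Taking the closure preserves connectivity.

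The rank grows by at most $2\ell$ per component. By (F3), the largest circuit size of $\mathcal M/F_h$ decreases at every stage, so there are fewer than $\ell$ stages. Since $r\ge\ell$, the flat $F_1$ is proper. Hence some $F=F_h$ has
$$t\ge r/(2\ell^2)$$
components in $\mathcal M/F$.

**Step 2: Attaching the components to $F$.** For each component $K$, take a circuit of $\mathcal M$ meeting both $K$ and $F$. Its part in $K$ is independent in $\mathcal M$. That part is dependent in $\mathcal M/F$, because the circuit relation splits over the components of the quotient.

It therefore contains a circuit $Q_K$ of $\mathcal M/F$ that is independent in $\mathcal M$, and $|Q_K|\ge2$. After rescaling,
$$z_K=\sum_{v\in Q_K}v$$
is a nonzero vector of $\operatorname{span}F$.

Contract all but one element of each $Q_K$. The contracted atoms are jointly independent modulo $\operatorname{span}F$, so the configuration $\mathcal M'=F\cup\{z_K\}_K$ is a minor of $\mathcal M$. Its circuits have size at most $\ell$. It is connected because $F$ is connected and spans it.

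**Step 3: A hyperplane avoiding many attachments.** Let $b$ be the largest number of the $z_K$ in a cocircuit of $\mathcal M'$. Replace each $z_K$ by $R$ parallel copies. Then (F4) gives $Rt\le\ell(Rb+|F|)/2$. Letting $R\to\infty$ gives
$$b\ge2t/\ell\ge r/\ell^3.$$
The complement of an optimal cocircuit spans a hyperplane $H$ of $\operatorname{span}F$. Call $K$ *active* if $z_K\notin H$. There are $b$ active components.

**Step 4: The quotient.** For inactive $K$, choose a basis $T_K$ of $K$ in $\mathcal M/F$ containing all but one element of $Q_K$. For active $K$, choose distinct $a_K,a'_K\in Q_K$, and extend $Q_K\setminus\{a'_K\}$ to such a basis. Remove $a_K$ from it and call the result $T_K$.

Let $Z=H+\sum_K\operatorname{span}T_K$. This space is spanned by atoms. Indeed, $H$ is spanned by atoms of $F$ and inactive $z_K$, and each inactive $z_K$ is congruent to an atom modulo $\operatorname{span}T_K$. Add atoms spanning $Z$ to $B$.

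Choose an atom $z\in F\setminus H$. Modulo $Z$, the vector $z$ and the active $a_K$ form a basis. Every atom becomes a multiple of $z$ or of some $a_K+\theta z$. For each active $K$, the atoms $a_K$ and $a'_K\equiv z_K-a_K$ give different values of $\theta$.

Let $\theta_0<\theta_1$ be the two smallest values that occur for $K$. Replacing $a_K$ by $(a_K+\theta_0z)/(\theta_1-\theta_0)$ gives the stated normalization. ∎

### Proof of Theorem 2

**Part (a).** Compute the blocks of $\Phi$ from the fundamental circuits of a basis. Their products divide the atoms of $D$ into groups with independent spans, each of dimension at most $r^q$. Choose a basis of atoms in each group, and complete the union to an ambient basis using coordinate vectors.

By the determinant bounds in the proof of Lemma 1, the norm making this basis orthonormal is within a factor $2^{\mathrm{poly}(n)}$ of the Euclidean norm. In the new norm, the squared error is a constant plus a sum over groups. Enumerate the supports of size at most $r^q$ in each group, and distribute the budget $s$ by dynamic programming. This is optimal in the new norm, and so gives a coarse coder.

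**Parts (b) and (c).** Tensoring $B$ and the targets with a fixed atom preserves $\tau$. For the nontrivial inequality, apply to the new factor a functional that equals one on that atom. Hardness of computing $\tau$ therefore passes to higher powers.

For each input length, we take $n$ to be a sufficiently large polynomial in that length. The atom indices selected below depend only on $n$, and serve as polynomial advice. By Lemma 1, it suffices to reduce an NP-hard problem to deciding $\tau\le k$. Put $\ell=\lfloor r(n)^{1/4}\rfloor$.

**Case 1: Every circuit has at most $\ell$ atoms.** Lemma 4 gives $b\ge r^{1/4}$. For an Exact Cover instance with nonempty sets $S_1,\dots,S_k$, where $k\le b$, use the targets
$$g_e=z+\sum_{i:\,e\in S_i}a_i,$$
one for each element $e$.

Spanning them requires an atom of type $a_i+\theta_i z$ for every $i\le k$. With exactly $k$ atoms, they are spanned if and only if $\sum_{i:\,e\in S_i}\theta_i=1$ for all $e$. Since $\theta_i\in\{0\}\cup[1,\infty)$ and both $0$ and $1$ are available, this is possible exactly when an exact cover exists.

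**Case 2: Some circuit $P$ has more than $\ell$ atoms.** Rescale it to sum to zero, and label one element $0$. Apply Lemma 3 to the atoms $\phi_j$ of $\Phi$, and to the atoms $\phi_j\otimes\phi_j$ of $\Phi\otimes\Phi$, where $j\in P\setminus\{0\}$. Both dictionaries have $\mathrm{poly}(\ell)$ atoms, so one constant $C$ serves for both.

Choose $I$ and $J$ within the resulting subsets, which have size $n^{\Omega(1)}$. Lemma 2, with $I_0=J_0=\emptyset$, shows that $\tau\le k$ implies consistency after at most $2Ck$ deletions.

*Two factors.* Take the system in (F2) with $\varepsilon<1/(4C)$, and set $k=\lfloor\varepsilon M\rfloor$. Split it and realize it by (S2). A yes-instance has $\tau\le k$. Conversely, $\tau\le k$ and (S1) give $\nu\le2Ck<M/2$. This proves (c).

*Three factors.* Let $\Psi=\Phi\otimes\Phi$ and $\psi_j=\phi_j\otimes\phi_j$. Every nonzero $0/1$ row can be realized, as follows.

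If its support is $K$, choose a cyclic permutation $\sigma$ of $K\cup\{0\}$. Form the $P\times P$ array with entries $+1$ at $(j,j)$ and $-1$ at $(j,\sigma(j))$ for $j\in K\cup\{0\}$, and zeros elsewhere. Let $H$ consist of the atoms at its zero entries, and let $\chi=\phi_0\otimes\phi_0$.

The array has zero row and column sums, so it defines a functional on $\operatorname{span}P\otimes\operatorname{span}P$. This functional vanishes on $H$ and equals one on $\chi$. The row and column circuit relations give $\psi_j\equiv\chi$ modulo $\operatorname{span}H$ for $j\in K$. The other $\psi_j$ lie in $H$.

Now take (F1) with gap $2C$, assuming that every element lies in some set. Write the equation $x_S=0$ for each set $S$, and $2Ck+1$ copies of $\sum_{S\ni e}x_S=1$ for each element $e$. An exact cover by $k$ sets gives $\tau\le k$.

Conversely, suppose at most $2Ck$ deletions leave a consistent system. Mark $S$ if its variable or its equation $x_S=0$ was deleted. If an element lay in no marked set, a copy of its equation would survive and force $0=1$. The marked sets therefore form a cover of size at most $2Ck$. This proves (b). ∎

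## Appendix C. Binary Images

We need to control spans of nearby frequencies, which can be badly conditioned. The endpoint estimate below uses an idea of Halász; see Kós [17]. Related estimates for separated frequency clusters appear in [11].

**Lemma A1.** *Let $n$ be large, and let $z_1,\dots,z_h$ be distinct complex numbers of modulus one, with $h\le n^{1/3}$. On $0\le t<n$, the span of the sequences $z_j^t$ has an orthonormal basis of the form*
$$f_j(t)=z_j^t\sum_{u=t}^{n-1}a_{ju},\qquad\sum_u|a_{ju}|=O(h^2\log n/\sqrt n).$$

**Proof.** Let $\ell=\lfloor(n-1)/h\rfloor$, $\rho=1-(\log\ell)/\ell$, and $Q(w)=(1-w)\sum_{i<\ell}(\rho w)^i$. On the unit circle,
$$|Q(w)|\le\frac{2(1+\rho^\ell)}{1+\rho}=1+O\Big(\frac{\log\ell}{\ell}\Big).$$
The polynomial $\prod_jQ(w/z_j)=1+\sum_{t=1}^{n-1}b_tw^t$ vanishes at every $z_j$. By Parseval's identity, $\sum_t|b_t|^2\le\eta$, where $\eta=O(h^2\log n/n)$.

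Every $f$ in the span satisfies $f(0)=-\sum_tb_tf(t)$, so $|f(0)|^2\le\eta\|f\|^2$. Reversing time gives the same bound for $f(n)$. The shift $(Tf)(t)=f(t+1)$ therefore satisfies
$$|\langle Tf,Tg\rangle-\langle f,g\rangle|\le2\eta\|f\|\|g\|.$$

Let $f_1,\dots,f_h$ be the Gram–Schmidt basis. The vector $v=Tf_j-z_jf_j$ lies in the span of the earlier basis vectors. Write $v=Tg$ with $g$ in that span, so that $\|g\|\le2\|v\|$. Since $f_j$ is orthogonal to both $v$ and $g$,
$$\|v\|^2=\langle Tf_j,Tg\rangle\le4\eta\|v\|.$$
Thus $z_j^{-t}f_j(t)$ has total variation at most $4\eta\sqrt n$ on $0\le t\le n$, and modulus at most $\sqrt\eta$ at $t=n$. Telescoping proves the claim. ∎

Below, $n\ge m^C$ for a large constant $C$. The notation $\tilde O$ hides a factor $(m\log n)^{O(1)}$ whose exponent does not depend on $C$. Lemma A1 has two consequences.

**(C1)** *If two sets $A,A'$ of $O(m)$ indices are at distance at least $\Delta$, then unit vectors in the spans of their atoms have inner product $\tilde O(1/\Delta)$.*

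The corresponding nodes $e^{\pm i\pi k/2n}$ are at least $\Delta/n$ apart. Each geometric sum arising from the two bases of Lemma A1 is thus at most $2n/\Delta$. This proves the claim for the cosines $\xi_k$.

To account for the means, assume $\min A<\min A'$. Then $A'$ is also at distance at least $\Delta$ from $0$. Subtracting the mean therefore changes any vector in its cosine span by a relative amount $\tilde O(1/\Delta)$. The atoms of $A$ lie in the cosine span of $A\cup\{0\}$, so the claim follows.

**(C2)** *Suppose an $n\times n$ matrix $Z$ satisfies*
$$\Big|\sum_{t\le u,\ t'\le u'}Z_{tt'}z^tw^{t'}\Big|=O(n\sqrt{\log n})$$
*for all $u,u'$ and all $4n$-th roots of unity $z,w$. Then its projection on the span of any $m$ DCT atoms has norm $\tilde O(1)$.*

That span lies in a product of two spaces of the kind in Lemma A1, each of dimension at most $2m+1$. Each coefficient of $Z$ in the product basis is $\tilde O(1/n)\cdot O(n\sqrt{\log n})=\tilde O(1)$.

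### Proof of Theorem 3

**Step 1: Placing a graph in the dictionary.** Take an Independent Set instance $G_0$, and subdivide every edge twice. This raises the independence number by the number of edges [18]. Call the new graph $G$, its number of vertices $m$, and the new threshold $k$. We may assume that $m$ is large and $1\le k<m$.

Let $n$ be the least power of two above $m^C$, with $C=C(\gamma)$ large, and let $L=\lceil n^{\gamma/2}\rceil$. For $0<h<4n$,
$$\sum_{t<n}\cos\frac{\pi ht}{2n}=\frac{1-\cos(\pi h/2)}2+\frac12\sin\frac{\pi h}2\cot\frac{\pi h}{4n}.$$
For indices in $[n,3n/2]$, the cosine means are thus $O(1/n)$, and the squared atom norms are $n/2+O(1)$. For distinct $a,b$ in this range, the normalized atoms satisfy
$$\langle\hat\phi_a,\hat\phi_b\rangle=\frac{2\sin(\pi h/2)}{\pi h}+O(1/n),\qquad h=|a-b|.\tag{A2}$$

Number the vertices of $G_0$ and then its edges consecutively from $1$, and put $\kappa_i=n+4Li$. Assign index pairs to the vertices of $G$ as follows:

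- an original vertex $u$ receives $(\kappa_u,\kappa_u)$;
- for an edge $e=uv$ with $u<v$, the new vertex next to $u$ receives $(\kappa_u,\kappa_e+1)$;
- the new vertex next to $v$ receives $(\kappa_v+1,\kappa_e+1)$.

Let $D_v$ be the normalized product atom assigned to $v$. We call these atoms *planted*, and set $X=\sum_vD_v$.

For adjacent vertices, each index difference is zero or is congruent to $1$ modulo $4$ in absolute value. By (A2), their inner product is positive, at least $\Omega(1/(mL))$, and at most $O(1/L)$.

For nonadjacent vertices, either the second indices differ by a nonzero multiple of four, or both indices differ by at least $4L-1$. Their inner product is $O(L^{-2})$.

**Step 2: Planted supports.** Put $s=m-k$. Suppose $S$ consists of all planted atoms except those in a set $U$ of $k$ vertices. The projection of $\sum_{v\in U}D_v$ on $\operatorname{span}S$ has norm $\tilde O(1/L)$. Hence
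$$\operatorname{dist}(X,\operatorname{span}S)^2=k+2\sum_{uv\in E(G[U])}\langle D_u,D_v\rangle+\tilde O(L^{-2}).\tag{A3}$$

**Step 3: All other supports.** Let $S$ be any other set of at most $s$ atoms. Sort the first indices occurring in $S$ or among the planted atoms, and cut the list at every gap larger than $L/(2m)$. Do the same for the second indices. Each group has diameter below $L$.

Call the product of two groups a *cell*. Distinct planted atoms lie in distinct cells. By (C1), the squared norm of any residual is at least $1-\tilde O(1/L)$ times the sum of the squared norms of its parts in the cells.

A planted cell containing no atom of $S$ contributes $1$. A planted cell containing exactly one atom of $S$, different from the planted one, contributes at least $1-4/\pi^2-o(1)>1/2$, by (A2).

At least $k$ planted cells contain no atom of $S$. If exactly $k$ do, then each other planted cell contains exactly one, and at least one of these atoms is not planted. In both cases,
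$$\operatorname{dist}(X,\operatorname{span}S)^2\ge(k+\tfrac12)(1-\tilde O(1/L))\ge k+\tfrac14.$$

Together with (A3), this gives $E_s(X)^2\le k+\tilde O(L^{-2})$ if $G$ has an independent set of size $k$. Otherwise, $E_s(X)^2\ge k+\Omega(1/(mL))$.

**Step 4: Rounding the pixels.** The entries of $X$ are at most $3m/n$ in magnitude. Put $\beta=n/(3m)$, and round the entries of $\beta X$ independently and without bias to $\pm1$, obtaining $Y$.

By Hoeffding's inequality, $Z=Y-\beta X$ satisfies all $O(n^4)$ bounds in (C2) with high probability. The method of pessimistic estimators [19] finds such a $Y$ deterministically in polynomial time. Since $\|Y\|^2=n^2$, (C2) gives
$$E_s(Y)^2=n^2-\beta^2\|X\|^2+\beta^2\big(E_s(X)^2+\tilde O(1/n)\big).$$

The two cases are separated by $\Omega(n^2/(m^3L))$ around a computable threshold. For large $C$, this gap exceeds $10n^{2-\gamma}$, and $s\le n^\gamma$. Since $E_s(Y)\le n$, a $(1+n^{-\gamma})$-approximation determines $E_s(Y)^2$ to within $3n^{2-\gamma}$. It therefore decides the instance. ∎

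## References

1. Shang, F.; Wei, B.; Liu, Y.; Liu, H.; Wang, S.; Jiao, L. Stochastic recursive gradient support pursuit and its sparse representation applications. *Sensors* **2020**, *20*, 4902.
2. Natarajan, B.K. Sparse approximate solutions to linear systems. *SIAM J. Comput.* **1995**, *24*, 227–234.
3. Arora, S.; Babai, L.; Stern, J.; Sweedyk, Z. The hardness of approximate optima in lattices, codes, and systems of linear equations. *J. Comput. Syst. Sci.* **1997**, *54*, 317–331.
4. Foster, D.; Karloff, H.; Thaler, J. Variable selection is hard. *arXiv* **2014**, arXiv:1412.4832.
5. Çivril, A. Sparse approximation is provably hard under coherent dictionaries. *arXiv* **2017**, arXiv:1702.02885.
6. Bruck, J.; Naor, M. The hardness of decoding linear codes with preprocessing. *IEEE Trans. Inf. Theory* **1990**, *36*, 381–385.
7. Zhang, Y.; Wainwright, M.J.; Jordan, M.I. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. In Proceedings of COLT, 2014.
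8. Roth, R.M.; Viswanathan, K. On the hardness of decoding the Gale–Berlekamp code. *IEEE Trans. Inf. Theory* **2008**, *54*, 1050–1060.
9. Fomin, F.V.; Golovach, P.A.; Lokshtanov, D.; Saurabh, S. Covering vectors by spaces: Regular matroids. *SIAM J. Discrete Math.* **2018**, *32*, 2512–2565.
10. Dragotti, P.L.; Lu, Y.M. On sparse representation in Fourier and local bases. *arXiv* **2013**, arXiv:1310.6011.
11. Chen, X.; Kane, D.M.; Price, E.; Song, Z. Fourier-sparse interpolation without a frequency gap. *arXiv* **2016**, arXiv:1609.01361.
12. Cai, D.; Chen, X.; Shao, X.; Wang, Y. Improved algorithms for learning Fourier-sparse signals. *arXiv* **2026**, arXiv:2608.06385.
13. Karp, R.M. Reducibility among combinatorial problems. In *Complexity of Computer Computations*; Plenum: New York, NY, USA, 1972; pp. 85–103.
14. O'Donnell, R.; Wu, Y.; Zhou, Y. Hardness of Max-2Lin and Max-3Lin over integers, reals, and large cyclic groups. In Proceedings of the IEEE Conference on Computational Complexity, 2011.
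15. Ding, G.; Oporowski, B.; Oxley, J. On infinite antichains of matroids. *J. Combin. Theory Ser. B* **1995**, *63*, 21–40.
16. Lemos, M.; Oxley, J. A sharp bound on the size of a connected matroid. *Trans. Amer. Math. Soc.* **2001**, *353*, 4039–4056.
17. Kós, G. Two Turán type inequalities. *Acta Math. Hungar.* **2008**, *119*, 219–226.
18. Poljak, S. A note on stable sets and colorings of graphs. *Comment. Math. Univ. Carolin.* **1974**, *15*, 307–309.
19. Raghavan, P. Probabilistic construction of deterministic algorithms: Approximating packing integer programs. *J. Comput. Syst. Sci.* **1988**, *37*, 130–143.
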